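# How far can the Hosmer–Lemeshow test be modified for asymmetric links? The exact minimax power of tests based on fitted risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebrahim, Khattab and El-Kotory (2026) modify the Hosmer–Lemeshow test for asymmetric links by a correction computed from the fitted risks and the responses alone. We determine how much power any test computed from those data can guarantee. We assume independent, identically distributed records, a bounded number of bounded and well-conditioned covariates, a maximum likelihood fit, and one specified smooth alternative link, such as the complementary log-log. Let $D$ be the misfit, which is of the order of the mean squared error of the limiting fitted risks, and let $\sigma$ measure the curvature of the link over those risks. At asymptotic level $\alpha$, the largest asymptotic power that can be guaranteed over all designs with $D\ge\lambda\sigma/\sqrt n$ is exactly $\min\{1,\alpha/(1-\Phi(\lambda))\}$. Two covariates suffice for the bound, and an explicit test attains it. In the worst case, tests based on fitted risks therefore need of order $D^{-2}$ records, whereas one further number computed from the covariates reduces this to $D^{-1}$. The corrected Hosmer–Lemeshow test needs at least of order $D^{-5/2}$ records for any non-random number of groups, and about $n^{2/5}$ groups attain this up to a logarithmic factor. The link and the distribution of the fitted risk do not determine the sign of the alignment that is used to choose between the corrected and the ordinary test.

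**Keywords:** asymmetric link, calibration, Farrington correction, Hosmer–Lemeshow test, minimax lower bound, number of groups

## 1 Introduction

A logistic regression is usually checked by comparing its fitted risks with the responses. Hosmer and Lemeshow (1980) make the comparison in $G$ groups of increasing fitted risk, and their test is known to be weak when the link is wrong (Hosmer et al. 1997). Ebrahim, Khattab and El-Kotory (2026), cited below as EKE, subtract the term of Farrington (1996) and obtain

$$
\mathrm{EF}=\mathrm{HL}-C,\qquad \mathrm{HL}=\sum_{g=1}^G\frac{(o_g-e_g)^2}{V_g},\qquad C=\sum_{g=1}^G\frac{(1-2\bar\pi_g)(o_g-e_g)}{V_g}.
$$

Here group $g$ has $n_g$ records, $o_g$ events and mean fitted risk $\bar\pi_g$, with $e_g=n_g\bar\pi_g$ and $V_g=n_g\bar\pi_g(1-\bar\pi_g)$. EKE relate the gain in power to the sign of an alignment $A$, and chart the gain for asymmetric links with one normal covariate. For large samples they give a normal reference and suggest groups of about 25 records.

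One could go on to other corrections, other groups, or no groups at all. We call any test that sees the data only through the fitted risks and the responses a *fitted-risk test*, and ask how much power it can guarantee against one specified link when the covariate distribution is unknown. An omitted interaction may leave no trace in the fitted risks, but a wrong link always leaves one (Lemma 1). The question is how many records are needed to see it.

There are four results, all for the bounded designs of Section 2.1.

1. *An exact bound.* Over designs whose misfit $D$ is at least $\lambda\sigma/\sqrt n$, the asymptotic minimax power of fitted-risk tests is $\min\{1,\alpha/(1-\Phi(\lambda))\}$ (Theorem 1).
2. *The cost of discarding the covariates.* One residual sum of squares computed from the covariates lowers the detectable misfit from order $n^{-1/2}$ to the optimal order $n^{-1}$ (Proposition 3).
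3. *The number of groups.* With $G\to\infty$, EF cannot guarantee power above its level against misfits of smaller order than $\max(1/G,\,G^{1/4}n^{-1/2})$. This is sharp up to a logarithmic factor for $\log n\le G\le n^{2/3}$. With $G$ fixed, EF and HL are inconsistent in some designs (Theorem 2).
4. *The alignment.* Two designs can share the link, the distribution of the fitted risk and the misfit, and have alignments of opposite signs (Proposition 4).

**Table 1.** Order of the smallest misfit that is detected in all designs, and the corresponding sample size.

| Test | Misfit $D$ | Records needed |
|---|---|---|
| Best test using the covariates | $n^{-1}$ | $D^{-1}$ |
| Best fitted-risk test | $n^{-1/2}$ | $D^{-2}$ |
| EF with the best $G$, up to a logarithmic factor | $n^{-2/5}$ | $D^{-5/2}$ |
| EF with groups of 25 records | at least $n^{-1/4}$ | at least $D^{-4}$ |
| EF or HL with ten groups | does not tend to zero | no number suffices for small $D$ |

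Several ingredients are known. Lemma 1 is a version of the principle that a calibrated predictor whose residuals are orthogonal to the covariates competes with generalized linear models with any monotone link (Gopalan et al. 2023; Gollakota et al. 2023). Those papers use it to prove learning guarantees. Our optimal statistic has the numerator of a goodness-of-link test in the sense of Pregibon (1980). The exponent $2/5$ comes from the same balance as in Mann and Wald (1942).

It is also known that the null law of the grouped residuals depends on the design, which Surjanovic et al. (2024) correct for by using the covariates. Ebrahim (2026) notes that a grouped test sees only the part of a departure that survives conditioning on the fitted predictor. Ebrahim, El-Kotory and Hussein (2026) observe that the covariates can carry the curvature of a link. These results concern particular families of statistics. We know of no earlier lower bound against a wrong link that covers every function of the in-sample fitted risks and responses. The difficulty is that each fitted risk depends on all the responses, and Proposition 1 resolves it in total variation.

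Section 2 sets up the problem, Sections 3 and 4 state the results, and Section 5 discusses their use. All proofs are in the Appendix.

## 2 Fitted-risk tests and a wrong link

### 2.1 Model, designs and tests

The records $(x_i,y_i)$, $i\le n$, are independent and identically distributed, $x$ includes an intercept, and $\pi^\dagger=\Pr(y=1\mid x)$. Write $\pi(s)=\operatorname{expit}(s)$ and $v(s)=\pi(s)\{1-\pi(s)\}$. The logistic maximum likelihood estimate $\hat\beta$ gives $\hat\eta_i=x_i^\top\hat\beta$, $\hat\pi_i=\pi(\hat\eta_i)$ and $\hat v_i=v(\hat\eta_i)$. Its limit $\beta^*$ solves

$$
\mathrm E[x\{y-\pi(x^\top\beta^*)\}]=0. \tag{1}
$$

Put $\eta=x^\top\beta^*$. When $\pi$ and $v$ have no argument, they are evaluated at $\eta$.

Fix an infinitely differentiable bijection $F:\mathbb R\to(0,1)$ with $F'>0$, and assume that

$$
\psi=F^{-1}\circ\operatorname{expit}
$$

is affine on no interval. This covers the complementary log-log link, for which $\psi(s)=\log\log(1+e^s)$, as well as the log-log, the probit and the non-logistic Aranda-Ordaz links. Let $\psi_\perp(s)=\psi(s)-c_0-c_1s$, where $c_0,c_1$ attain

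$$
\sigma^2=\min_{c_0,c_1}\mathrm E[v\{\psi(\eta)-c_0-c_1\eta\}^2].
$$

Thus $\sigma$ depends only on $F$ and the distribution of $\eta$.

For a constant $K$ we assume:

- **(A1)** $x$ has at most $K$ components, $\|x\|\le K$, and the eigenvalues of $\mathrm E(xx^\top)$ are at least $1/K$.
- **(A2)** $\|\beta^*\|\le K$ and $\sigma\ge1/K$.

Among the laws satisfying (A1) and (A2), $\mathcal H_0$ consists of those with $\pi^\dagger=\pi$. The class $\mathcal H_F$ consists of those with $\pi^\dagger=F(x^\top\beta^\dagger)$ for some $\|\beta^\dagger\|\le K$. Throughout, $K$ is fixed and sufficiently large. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $K$ and $F$.

A test is a rejection probability $\rho_n\in[0,1]$. It has *asymptotic level* $\alpha\in(0,1/2)$ if $\limsup_n\sup_{\mathcal H_0}\mathrm E\rho_n\le\alpha$. It is a *fitted-risk test* if $\rho_n$ is a measurable function of $(\hat\pi_i,y_i)_{i\le n}$, which may depend on $F$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

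Fitted-risk tests include HL and EF with chi-squared references, EF with its normal reference, the test of Pigeon and Heyse (1999) and the GiViTI test (Nattino et al. 2014). They do not include tests whose reference uses the covariates, such as the score test of Stukel (1988) or HL with the normal reference of EKE.

### 2.2 The misfit and its trace in the fitted risks

For a law in $\mathcal H_F$, define the misfit

$$
D=\mathrm E\big[(\pi^\dagger-\pi)\{F^{-1}(\pi^\dagger)-F^{-1}(\pi)\}\big].
$$

**Lemma 1.** *On $\mathcal H_F$, $D\asymp\mathrm E(\pi^\dagger-\pi)^2$ and $D=\mathrm E\{\psi(\eta)(\pi-y)\}$.*

A mean *squared* error of the risks thus appears as a *linear* functional of the calibration curve. Its sample version, with two ways of scaling it, is

$$
\Psi=\sum_i\psi(\hat\eta_i)(\hat\pi_i-y_i),\qquad T=\frac{\Psi}{\sqrt n\,\hat\sigma},\qquad T^*=\frac{\Psi}{1+\hat R}.
$$

Here $n\hat\sigma^2$ is the residual sum of squares of $\psi(\hat\eta_i)$ regressed on $(1,\hat\eta_i)$ with weights $\hat v_i$. Likewise $\hat R^2$ is the weighted residual sum of squares when it is regressed on $x_i$. Only $T^*$ needs the covariates.

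**Lemma 2.** *(i) Along every sequence of laws in $\mathcal H_F$, $\Psi=nD+O_p(1+\sqrt{nD})$ and $\hat R=O_p(1+\sqrt{nD})$.*

*(ii) Along every sequence in $\mathcal H_0$, $T^*=O_p(1)$, $T$ is tight, and every weak limit point of $T$ is $N(0,\tau^2)$ for some $0\le\tau\le1$.*

### 2.3 The least favourable designs

Let $f$ be a density that is positive and smooth on a bounded open interval and zero elsewhere, and let $\ell(s)$ be the distance from $s$ to the nearer endpoint. Call $f$ *regular* if $f=O(\ell^N)$ for every $N$, and the first three derivatives of $\log f$ are $O(\ell^{-N_0})$ for some $N_0$. An example is $f(s)\propto\exp\{-1/(1-s^2)\}$.

Fix a regular $f$, on which constants may now also depend, and compute $\psi_\perp$ and $\sigma$ with $\eta=s\sim f$. Let $k$ be a bounded function with

$$
\mathrm E\{vk(s)\}=\mathrm E\{v\,s\,k(s)\}=0,\qquad \mathrm E\{vk(s)\psi(s)\}=\sigma^2. \tag{2}
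$$

We take $k=\psi_\perp$ everywhere except in Proposition 4. For small $\delta,\theta>0$, generate a record in three steps.

1. Draw $s\sim f$, and then $y$ with $\Pr(y=1\mid s)=q_\delta(s):=\pi(s)-\delta v(s)k(s)$.
2. Draw $\xi\in[-1,1]$ with density proportional to $\exp\{\theta(y-\tfrac12)\xi\}$.
3. Put $t=\psi\{\operatorname{logit}q_\delta(s)+\theta\xi\}$ and $x=(1,s,t)^\top$.

**Lemma 3.** *For every small $\delta>0$ there is $\theta(\delta)\asymp\sqrt\delta$ such that the resulting law $P_\delta$ satisfies*

$$
\pi^\dagger=F(t),\qquad \eta=s,\qquad D=\sigma^2\delta .
$$

*The covariates $(s,t)$ have a joint density, and $P_\delta\in\mathcal H_F$ if $K\ge K_0(F,f)$.*

Under $P_\delta$ the link is exactly $F$. The limiting fitted risks have errors of order $\sqrt\delta$, while their calibration curve is wrong by only $O(\delta)$.

## 3 Theory for all fitted-risk tests

### 3.1 The exact minimax power

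**Theorem 1.** *Let $\lambda>0$.*

*(i) Every sequence of fitted-risk tests of asymptotic level $\alpha$ satisfies*

$$
\limsup_{n\to\infty}\ \inf_{P\in\mathcal H_F:\ D\ge\lambda\sigma/\sqrt n}\mathrm E_P\,\rho_n\ \le\ \min\Big\{1,\frac{\alpha}{1-\Phi(\lambda)}\Big\}. \tag{3}
$$

*(ii) Consider the test that accepts when $T\le\lambda-n^{-1/8}$ and otherwise rejects with the probability on the right of (3). It has asymptotic level $\alpha$, and its worst-case power converges to that bound. If $\lambda>z_\alpha$, the same holds for the test that rejects when $T>z_\alpha$.*

*(iii) Let $f$ be regular and $K\ge K_0(F,f)$. Part (i) remains true if both hypotheses are restricted to an intercept and two covariates with a joint density, and the alternatives are further restricted to $\eta\sim f$.*

At the 5% level the bound is 0.32 for $\lambda=1$. It reaches 0.80 at $\lambda=1.53$, which corresponds to $n\approx2.35\,\sigma^2/D^2$. Letting $\lambda\to0$ shows that, if $D_n=o(n^{-1/2})$, no fitted-risk test can guarantee asymptotic power above $2\alpha$ over $\{D\ge D_n\}$. By part (iii), knowing the number of covariates does not help.

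### 3.2 What the fitted risks retain

By Lemma 2, $T$ is almost deterministic under the alternative and close to $\sqrt nD/\sigma$. Suppose that this value is drawn from the normal tail beyond $\lambda$. Then the whole list of fitted risks and responses looks like a sample from a correct model, conditioned on $T>\lambda$. Conditioning multiplies a rejection probability by at most $1/\{1-\Phi(\lambda)\}$, which gives (3). The next two propositions make this precise.

Let $\nu$ be a continuous probability density with compact support. Assume one of the following:

- **(a)** $\delta_0=0$ and the support of $\nu$ lies in $(0,\infty)$.
- **(b)** $\delta_0=\delta_{0n}\to0$ and $\sqrt n\,\delta_0\to\infty$.

For real $b$, let $P_b^\circ$ be the model with an intercept and the single covariate $u=s+b\psi_\perp(s)/(\sigma\sqrt n)$, where $s\sim f$ and $\Pr(y=1\mid u)=q_{\delta_0}(u)$. In case (a) it is a correct logistic model. Put

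$$
X=\frac1{\sigma\sqrt n}\sum_i\psi_\perp(u_i)\{q_{\delta_0}(u_i)-y_i\}.
$$

**Proposition 1.** *Under (a) or (b), every sequence of fitted-risk tests satisfies*

$$
\int\nu(a)\,\mathrm E_{\delta_0+a/(\sigma\sqrt n)}\,\rho_n\,da=\int\varphi(b)\,\mathrm E_b^\circ\Big\{\rho_n\frac{\nu(X)}{\varphi(X)}\Big\}\,db+o(1),
$$

*where $\mathrm E_\delta$ and $\mathrm E_b^\circ$ refer to $n$ records from $P_\delta$ and from $P_b^\circ$.*

**Proposition 2.** *Suppose a sequence of fitted-risk tests has asymptotic level $\alpha$ over the laws in $\mathcal H_0$ that have an intercept and two covariates with a joint density. If $\delta_0=0$, then $\limsup_n\mathrm E_b^\circ\rho_n\le\alpha$ for every $b$.*

### 3.3 One number from the covariates

**Proposition 3.** *There is a constant $c=c(K,F,\alpha)$ such that the test $T^*>c$ has asymptotic level $\alpha$. Its power tends to one uniformly over $\{P\in\mathcal H_F:D\ge D_n\}$ whenever $nD_n\to\infty$. If $nD_n\to0$, no test of asymptotic level $\alpha$ has asymptotic worst-case power above $\alpha$ over this set.*

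The statistics $T$ and $T^*$ have the same numerator. The fitted risks lack only its standard error.

**Remark 1.** The optimal test can be given the protection that EKE prove for EF. Hold $\psi$ constant beyond $\pm(K^2+1)$, which leaves Lemma 2 unchanged. Replacing one record at fixed coefficients then changes $\Psi$, and each sum that determines $\hat\sigma$, by a bounded amount. Hence it changes $T$ by $O_p(n^{-1/2})$.

**Remark 2.** The order $n^{-1/2}$ can be reached without knowing $F$. Let $M(c)=\sum_i(y_i-\hat\pi_i)1\{\hat\eta_i\le c\}$ be the cumulative residual process of Stute and Zhu (2002). Then $\Psi=\int\psi'(c)M(c)\,dc\lesssim\sup|M|$ with probability tending to one. Under $\mathcal H_0$, $\sup|M|=O_p(\sqrt n)$, because half-spaces form a Vapnik–Chervonenkis class and $\sum_i|\hat\pi_i-\pi_i|=O_p(\sqrt n)$.

## 4 Theory for the grouped Farrington test

### 4.1 The number of groups

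Let $G=G_n\le n/2$ be non-random. Form the groups by fitted risk, with prescribed sizes that differ by at most one and with ties broken at random. The normal reference of EKE, in its model-free form, rejects when

$$
Z=\frac{\mathrm{EF}-G}{\{2\sum_g(1-1/n_g)\}^{1/2}}>z_\alpha .
$$

**Theorem 2.** *(i) If $G\to\infty$ and $D_n=o\{\max(1/G,\,G^{1/4}n^{-1/2})\}$, then*

$$
\limsup_n\ \inf_{P\in\mathcal H_F:\ D\ge D_n}\Pr(Z>z_\alpha)\le\alpha .
$$

*(ii) Let $\log n\le G\le n^{2/3}$. Then $Z=O_p(\sqrt{\log n})$ uniformly over $\mathcal H_0$. If $D_n/\max\{1/G,\,(G\log n)^{1/4}n^{-1/2}\}\to\infty$, then $Z/\sqrt{\log n}\to\infty$ in probability, uniformly over $\{P\in\mathcal H_F:D\ge D_n\}$.*

*(iii) Let $G\ge3$ be fixed. For every sufficiently small $D>0$ there is a fixed law in $\mathcal H_F$ with misfit $D$ under which EF and HL are bounded in probability. With any fixed positive critical value, their asymptotic power under this law is less than one.*

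The maximum in (i) is smallest, and of order $n^{-2/5}$, when $G\asymp n^{2/5}$. With fewer groups, a misfit can cancel inside one group. With more, it is diluted by the degrees of freedom. For groups of bounded size the maximum is of order $n^{-1/4}$.

### 4.2 The sign of the alignment

For $G$ population groups of equal probability, the alignment of EKE is

$$
A=\sum_g\zeta\{\mathrm E(\pi\mid g)\}\,\mathrm E(\pi^\dagger-\pi\mid g),\qquad \zeta(\pi)=\frac{1-2\pi}{\pi(1-\pi)}.
$$

Its analogue for many narrow groups is $A_\infty=\mathrm E\{\zeta(\pi)(\pi^\dagger-\pi)\}$. EKE advise EF when the alignment is negative and HL when it is positive.

**Proposition 4.** *Fix $G\ge3$ and a regular $f$, and let $K\ge K_0(F,f)$. For every sufficiently small $D>0$ there are two laws in $\mathcal H_F$, both with two covariates, $\eta\sim f$ and misfit $D$, such that one has $A>0$ and the other $A<0$. The same holds for $A_\infty$, unless $\psi$ is a linear combination of $1$, $s$ and $\sinh s$ on the support of $f$.*

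None of the links named in Section 2.1 is exceptional, since each has an analytic, non-affine $\psi$ of at most linear growth.

## 5 Discussion

Theorem 1 bounds every modification of the Hosmer–Lemeshow test that is computed from the fitted risks and responses. There is some room for improvement: the worst-case detectable misfit can fall from order $n^{-2/5}$, the best order for EF up to a logarithm, to order $n^{-1/2}$. Any further gain requires the covariates.

The results have three practical consequences.

- When the covariates are available, use them to standardize a link test.
- When only fitted risks and responses are available, $T$ is minimax against a specified link for $\lambda>z_\alpha$, and the cumulative residuals reach the same order without specifying the link.
- A chart of the alignment drawn for one covariate cannot be carried over to every design. Compute the alignment for the covariates at hand.

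These are asymptotic worst-case statements, and we report no simulations. In the least favourable designs the covariates nearly span $\psi(\eta)$, as can happen when a dominant predictor enters a model on two scales. The results therefore do not contradict the gains that EKE observe in their designs. We have not determined whether the logarithm in Theorem 2(ii) is needed, and for $G>n^{2/3}$ we prove only the lower bound.

## Appendix: Proofs

Uniform statements are proved along arbitrary sequences of laws. Under (A1) and (A2), the score at $\beta^*$ is $O_p(\sqrt n)$. With probability tending to one, the log likelihood is strongly concave on bounded sets, with modulus of order $n$. Also $\sigma\ge1/K$ bounds the variance of $\eta$ from below. Hence

$$
\hat\beta-\beta^*=O_p(n^{-1/2}),\qquad \hat\sigma/\sigma=1+O_p(n^{-1/2}). \tag{4}
$$

The estimate fails to exist with probability tending to zero, and we ignore that event.

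### A.1 The misfit and the designs

**Proof of Lemma 1.** Both $\pi^\dagger$ and $\pi$ lie in a fixed compact subset of $(0,1)$, on which $F^{-1}$ is increasing and bi-Lipschitz. This gives the first claim. Since $F^{-1}(\pi^\dagger)=x^\top\beta^\dagger$, equation (1) gives $\mathrm E\{(\pi^\dagger-\pi)F^{-1}(\pi^\dagger)\}=0$. The second claim follows because $F^{-1}(\pi)=\psi(\eta)$. ∎

**Proof of Lemma 2.** (i) Put $d_i=x_i^\top\beta^\dagger-\psi(\eta_i)$, so that $\mathrm Ed_i^2\asymp D$. The score equations give $\Psi=\sum_i\{x_i^\top\beta^\dagger-\psi(\hat\eta_i)\}(y_i-\hat\pi_i)$. Expanding at $\beta^*$,

$$
\Psi=\sum_id_i(y_i-\pi_i)-(\hat\beta-\beta^*)^\top\sum_ix_i\{\psi'(\eta_i)(y_i-\pi_i)+v_id_i\}+O_p(1).
$$

The first sum has mean $nD$ and variance $O(nD)$. The second has mean $O(n\sqrt D)$ and variance $O(n)$. With (4), this gives the expansion of $\Psi$. Taking $\beta^\dagger$ as a trial coefficient gives $\hat R^2\le\sum_i\{x_i^\top\beta^\dagger-\psi(\hat\eta_i)\}^2=O_p(1+nD)$.

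(ii) Let $\tilde d_i$ be the residuals of $\psi(\eta_i)$ regressed on $x_i$ with weights $v_i$, and let $R_0^2=\sum_iv_i\tilde d_i^{\,2}$. The $\tilde d_i$ depend only on the covariates, and they are uniformly bounded with probability tending to one. The score equations give

$$
\Psi=\sum_i\tilde d_i(\hat\pi_i-y_i)+\sum_i\{\psi(\hat\eta_i)-\psi(\eta_i)\}(\hat\pi_i-y_i)=\sum_i\tilde d_i(\pi_i-y_i)+O_p(1).
$$

The last step uses (4), $\sum_iv_i\tilde d_ix_i=0$ and $\sum_i\psi'(\eta_i)x_i(y_i-\pi_i)=O_p(\sqrt n)$.

Given the covariates, the remaining sum is centred with variance $R_0^2$. The ratio $R_0^2/(n\sigma^2)$ differs by $o_p(1)$ from its population value. That value is at most one, because $1$ and $\eta$ are linear in $x$. Along a subsequence on which it converges to $\tau^2$, Lyapunov's theorem, or Chebyshev's inequality if $\tau=0$, gives $T\to N(0,\tau^2)$. Finally, $|\hat R-R_0|=O_p(1)$ by (4), so $T^*=O_p(1)$. ∎

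**Proof of Lemma 3.** Let $z$ be uniform on $[-1,1]$ and independent of $(s,y)$. The function $\chi(z,c)=c^{-1}\log(\cosh c+z\sinh c)$, with $\chi(z,0)=z$, is smooth. The variable $\chi(z,c)$ has density $ce^{c\xi}/(2\sinh c)$. We may therefore take

$$
\xi=\chi\{z,\theta(y-\tfrac12)\}=z+\tfrac12\theta(y-\tfrac12)(1-z^2)+O(\theta^2). \tag{5}
$$

The normalizing constant is even in $c$, so the likelihood ratio of $\xi$ for $y=1$ against $y=0$ is $e^{\theta\xi}$. By Bayes' formula,

$$
\Pr(y=1\mid s,\xi)=\operatorname{expit}\{\operatorname{logit}q_\delta(s)+\theta\xi\}=F(t).
$$

By (2), $y-\pi(s)$ is orthogonal to $1$ and $s$. The remaining component of (1) at $\beta^*=(0,1,0)^\top$ is $H(\delta,\theta):=\mathrm E[\{y-\pi(s)\}t]=0$. The function $H$ is smooth near the origin, and (2) and (5) give

$$
\partial_\delta H(0,0)=-\sigma^2,\qquad H(0,\theta)=\kappa\theta^2+O(\theta^3),\qquad \kappa=\tfrac13\mathrm E\{v\psi'(s)\}>0 .
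$$

The implicit function theorem gives a smooth solution $\delta=\kappa\theta^2/\sigma^2+O(\theta^3)$. For small positive $\theta$ it has an inverse, which satisfies

$$
\theta\asymp\sqrt\delta,\qquad \theta\dot\theta=\frac{\sigma^2}{2\kappa}+O(\sqrt\delta),\qquad\text{where } \dot\theta=d\theta/d\delta. \tag{6}
$$

Thus $\eta=s$. As $\delta\to0$, $\mathrm E(xx^\top)$ tends to the nonsingular moment matrix of $(1,s,\psi(s))$, so $P_\delta\in\mathcal H_F$. Lemma 1 and (2) give $D=\sigma^2\delta$. Given $s$, $t$ is a smooth strictly increasing function of $\xi$, so $(s,t)$ has a density. ∎

### A.2 The law of the fitted risks

We first reconstruct the data from the fit. The device is related to formulas for the density of an estimator defined by an estimating equation (Skovgaard 1990).

Consider a family in which $(s,y)$ has density $p_\delta$, $z$ is an independent uniform variable, and the second covariate is $w=W_\delta(s,y,z)$. Assume that $W$ is smooth for $s$ in a neighbourhood of the bounded support and $\delta$ in a neighbourhood of a compact interval $J$. Primes denote derivatives in $s$.

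Draw $\delta$ from a density $\nu_J$ on $J$, and then draw $n$ records. Write the fitted predictor as $\hat\beta_0+\hat\beta_1u_i$, where

$$
u_i=s_i+\gamma w_i \tag{7}
$$

and $\gamma$ is the ratio of the two fitted slopes. The fitted risks are exactly those of the logistic fit of $y$ on $(1,u)$.

Conversely, start from vectors $(u,y,z)$, with each $u_i$ inside the support, a small $\gamma$, and $\delta\in J$. Solve (7) for $s_i$, with $w_i=W_\delta(s_i,y_i,z_i)$. Let $r_i$, $\hat v_i$ and $\hat\beta_1$ be the raw residuals, the variances and the slope of the fit of $y$ on $(1,u)$. Put

$$
S(\delta)=\sum_iw_ir_i,\qquad \mathrm{RSS}=\min_{c,c'}\sum_i\hat v_i(w_i-c-c'u_i)^2 .
$$

Let $\mathcal O$ be the set of $(u,y,z,\gamma)$ with three properties: the fit exists with $\hat\beta_1>0$; $\partial_\delta S>0$ and $\mathrm{RSS}>0$ throughout $J$; and $S$ has a zero in the interior of $J$.

**Lemma 4.** *On $\mathcal O$, the law of $(u,y,z,\gamma)$ dominates the measure with density*

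$$
\nu_J(\delta)\,\frac{\hat\beta_1\,\mathrm{RSS}}{\partial_\delta S}\,\prod_i\frac{p_\delta(s_i,y_i)}{1+\gamma W_\delta'(s_i,y_i,z_i)}, \tag{8}
$$

*evaluated at the zero $\delta$ of $S$. The reference measure is Lebesgue in $(u,\gamma)$, counting in $y$ and uniform in $z$.*

**Proof.** Fix $(y,z)$. The corresponding section of $\mathcal O$ is open, and the zero $\delta(u,\gamma)$ is unique and smooth there. At this zero, $r$ is orthogonal to $1$, $u$ and $w$, and hence to $s$. Since $\mathrm{RSS}>0$, the design $(1,s,w)$ has full rank. Its unique maximum likelihood predictor is therefore $\hat\beta_0+\hat\beta_1(s+\gamma w)$. Fitting the model recovers $(u,\gamma)$ from $(s,\delta)$, so the map $(u,\gamma)\mapsto(s,\delta)$ is injective.

It remains to compute its Jacobian. At fixed $\delta$,

$$
\partial_us=\operatorname{diag}\{(1+\gamma W_\delta')^{-1}\},\qquad \partial_\gamma s=-(\partial_us)w.
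$$

Subtracting multiples of the last row from the other rows shows that the determinant is $\det(\partial_us)\,(\partial_\gamma\delta+w^\top\partial_u\delta)$.

Now move $(u,\gamma)$ in the direction $(w,1)$ with $\delta$ fixed. This leaves $s$ and $w$ unchanged. The fitted predictor changes at a rate $\hat\beta_1w+c+c'u$, and $dr_i=-\hat v_i\,d\hat\eta_i$. Differentiating the two score equations and using $w^\top r=0$ shows that $dr$ is orthogonal to $1$ and $u$. So $d\hat\eta$ is $\hat\beta_1$ times the weighted residual of $w$ on $(1,u)$, and $dS=-\hat\beta_1\mathrm{RSS}$. Implicit differentiation gives

$$
\partial_\gamma\delta+w^\top\partial_u\delta=\hat\beta_1\mathrm{RSS}/\partial_\delta S.
$$

The change-of-variables formula now gives (8). ∎

**Proof of Proposition 1.** Replace $t$ by $w=t-c_0-c_1s$, which does not change the fit. With (5), this defines $W_\delta$, and $W_0=\psi_\perp$. Also $p_\delta=f\,q_\delta^{\,y}(1-q_\delta)^{1-y}$. Write

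$$
\delta=\delta_0+\frac a{\sigma\sqrt n},\qquad \gamma=\frac b{\sigma\sqrt n}.
$$

Let $J$ correspond to a fixed compact interval of values of $a$ whose interior contains the support of $\nu$. In case (a), take this interval inside $(0,\infty)$. Then $\delta\gtrsim n^{-1/2}$ on $J$. Let $\bar J$ be the smallest interval containing $J$ and $\delta_0$. Its right endpoint $\bar\delta$ tends to zero.

We evaluate (8) for fixed $b$ under the law $\mathbb P$ for which the $(u_i,y_i)$ are independent with density $p_{\delta_0}$, and the $z_i$ are independent uniform variables. Remainders below are uniform in $\delta\in\bar J$, and $\pi_i=\pi(u_i)$. By (2), $(\hat\beta_0,\hat\beta_1)=(0,1)+O_p(n^{-1/2})$.

*Step 1: the second covariate.* By (5) and (6), $W_\delta-\psi_\perp$ and its first four derivatives in $s$ are $O(\sqrt\delta)$. The derivatives $\partial_\delta W_\delta$ and $\partial_\delta W_\delta'$ are $O(\delta^{-1/2})$. More precisely,

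$$
\partial_\delta W_\delta=\dot\theta\,z\psi'(s)+\Omega(s,y,z)+O(\sqrt\delta), \tag{9}
$$

where

$$
\Omega=-\psi'\psi_\perp+\frac{\sigma^2}{2\kappa}\{\psi''z^2+\psi'(y-\tfrac12)(1-z^2)\}.
$$

Under $p_0$, only the last term of $\Omega$ is correlated with $y-\pi$. Hence $\mathrm E\{(y-\pi)\Omega\}=\frac{\sigma^2}{2\kappa}\cdot\frac23\mathrm E(v\psi')=\sigma^2$.

*Step 2: the zero of $S$.* From (7), $\partial_\delta w_i=\partial_\delta W_\delta/(1+\gamma W_\delta')$ evaluated at $s_i$, and $s_i-u_i=O(n^{-1/2})$. Also $r_i=y_i-\pi_i+O_p(n^{-1/2})$ uniformly in $i$. The sum $\sum_iz_i\psi'(u_i)(y_i-\pi_i)$ is centred, and so it is $O_p(\sqrt n)$. By (9),

$$
\partial_\delta S=n\sigma^2\{1+o_p(1)\}+O_p(\sqrt{n/\delta}). \tag{10}
$$

At $\delta=\delta_0$, write $W_i=W_{\delta_0}(u_i,y_i,z_i)$. Expanding $w_i$ and $r_i$ gives

$$
S(\delta_0)=\sum_i(y_i-\pi_i)W_i-\gamma\sum_i(y_i-\pi_i)W_iW_i'-\sum_iv(u_i)\{\hat\beta_0+(\hat\beta_1-1)u_i\}W_i+O_p(1).
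$$

The averages of $(y-\pi)WW'$, $vW$ and $vuW$ tend to zero in probability, so the second and third terms are $o_p(\sqrt n)$. The summands of the first term are centred, by Lemma 3. They differ by $O(\sqrt{\delta_0})$ from the centred variables $\{y_i-q_{\delta_0}(u_i)\}\psi_\perp(u_i)$. Hence $S(\delta_0)=-\sigma\sqrt n\,X+o_p(\sqrt n)$.

Integrate (10), using $\int_0^{\bar\delta}\sqrt{n/\delta}\,d\delta=o(\sqrt n)$. This gives

$$
S(\delta)=\sigma\sqrt n\,\{a-X+o_p(1)\}.
$$

On $J$ the last term of (10) is $o_p(n)$, and Step 1 gives $\mathrm{RSS}=n\sigma^2\{1+o_p(1)\}$. Therefore, outside an event of vanishing probability, $\nu(X)>0$ implies that $(u,y,z,\gamma)\in\mathcal O$ and that, at the zero of $S$,

$$
a=X+o_p(1),\qquad \hat\beta_1\mathrm{RSS}/\partial_\delta S=1+o_p(1). \tag{11}
$$

*Step 3: the likelihood ratio.* Let $L$ be the product in (8) divided by $\prod_ip_{\delta_0}(u_i,y_i)$. Hold the function $W_\delta$ fixed, and expand $\log L$ in $\gamma$ and in the index of $p$, around $(0,\delta_0)$. The linear term is

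$$
-\gamma N(\delta)+(\delta-\delta_0)\sum_i\partial_\delta\log p_\delta(u_i,y_i)\big|_{\delta_0},\qquad N(\delta)=\sum_i\frac{(p_{\delta_0}W_\delta)'}{p_{\delta_0}}(u_i,y_i,z_i).
$$

Since $f$ vanishes at its endpoints, the summands of $\partial_\delta N$ are centred. By regularity and Step 1, their variance is $O(1/\delta)$. Thus

$$
\mathrm E\sup_{\delta\le\bar\delta}|N(\delta)-N(0)|\lesssim\int_0^{\bar\delta}\sqrt{n/\delta}\,d\delta=o(\sqrt n).
$$

At $\delta_0$ we have

$$
(\log p)'=f'/f+(y-q_{\delta_0})\{1+O(\delta_0)\},\qquad \partial_\delta\log p=-(y-q_{\delta_0})\psi_\perp\{1+O(\delta_0)\},
$$

where the factors in braces depend only on $u$. So the linear term is $(a+b)X+bU+o_p(1)$, with

$$
U=-\frac1{\sigma\sqrt n}\sum_i\frac{(f\psi_\perp)'}{f}(u_i).
$$

The variables $X$ and $U$ are uncorrelated. They converge jointly to independent centred normal variables with variances $1$ and $I=\sigma^{-2}\int\{(f\psi_\perp)'\}^2/f$.

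Each second derivative in the expansion differs from its value for $W=\psi_\perp$ and $\delta_0=0$ by at most a constant times $\bar\delta^{1/2}\ell(u_i)^{-N_1}$, for some $N_1$. All negative powers of $\ell(u)$ are integrable. The information identity holds for the limiting family because $f$, extended by zero, is three times continuously differentiable. By the law of large numbers, the quadratic term is therefore $-\tfrac12(a+b)^2-\tfrac12b^2I+o_p(1)$.

Finally, $\sqrt n\min_i\ell(u_i)\to\infty$ in probability. The cubic remainder is thus $O_p\{n^{-3/2}\sum_i\ell(u_i)^{-N_1}\}=o_p(1)$, after enlarging $N_1$ if necessary. We conclude that

$$
\log L=(a+b)X-\tfrac12(a+b)^2+bU-\tfrac12b^2I+o_p(1). \tag{12}
$$

Applied to $f$ alone, the same expansion shows that the $n$-record likelihood ratio $L_b^\circ$ of $P_b^\circ$ to $P_0^\circ$ satisfies $\log L_b^\circ=bU-\tfrac12b^2I+o_p(1)$.

*Step 4: total variation.* At $a=X$, the first two terms of (12) sum to $(X^2-b^2)/2$. Let $h_n$ be the density (8), set to zero off $\mathcal O$ and expressed relative to $db\times\mathbb P$. By (11) and (12), for each $b$,

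$$
h_n\ge h_n^*-o_p(1),\qquad h_n^*=\varphi(b)\,\frac{\nu(X)}{\varphi(X)}\,L_b^\circ .
$$

The variables $L_b^\circ$ have mean at most one and converge in law to a variable of mean one. They are therefore uniformly integrable, and the singular part of the $n$-record law under $P_b^\circ$ has vanishing mass.

Since $\nu/\varphi$ is bounded, $\mathrm E(h_n^*-h_n)_+\to0$. Since $X$ and $U$ are asymptotically independent, $\mathrm Eh_n^*\to\varphi(b)$. Both expectations are bounded by a constant times $\varphi(b)$, so these limits may be integrated over $b$.

Thus $h_n^*$ has total mass $1+o(1)$. By Lemma 4, the probability law of $(u,y,z,b)$ dominates it up to mass $o(1)$. The two measures consequently differ by $o(1)$ in total variation. The proposition follows because $\rho_n$ is a function of $(u,y)$. ∎

**Proof of Proposition 2.** Denote the given value of $b$ by $b_0$, and let $f_n$ be the covariate density under $P_{b_0}^\circ$. It is the image of $f$ under a smooth map that converges, with its derivatives, to the identity. It is therefore regular with constants free of $n$.

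Draw $(s,y)$ from $P_{b_0}^\circ$ and put $w=\chi\{z,\delta(y-\tfrac12)\}$. As in Lemma 3, $\Pr(y=1\mid s,w)=\operatorname{expit}(s+\delta w)$. For small $|\delta|$ this is a law in $\mathcal H_0$ with two covariates and a joint density.

Put $\tilde\sigma^2=\tfrac13\int vf$, $\delta=a/(\tilde\sigma\sqrt n)$ and $\gamma=b/(\tilde\sigma\sqrt n)$. Draw $a$ from $\nu$, choose $J$ as before, and apply Lemma 4. We evaluate (8) with $(u,y)$ drawn from $P_{b_0}^\circ$ and $z$ independent of them. Define

$$
\tilde X=-\frac1{\tilde\sigma\sqrt n}\sum_iz_i(y_i-\pi_i),\qquad \tilde U=-\frac1{\tilde\sigma\sqrt n}\sum_iz_i\frac{f_n'}{f_n}(u_i).
$$

By (5), both $\partial_\delta S$ and $\mathrm{RSS}$ equal $n\tilde\sigma^2\{1+o_p(1)\}$. Also $S(0)=\sum_iz_ir_i=-\tilde\sigma\sqrt n\,\tilde X+O_p(1)$. So (11) holds with $\tilde X$ in place of $X$.

In Step 3 the density $p$ now does not depend on $\delta$, and $W_0=z$. The summands of $\partial_\delta N$ are centred with bounded variance. That expansion gives

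$$
\log L=b\tilde X-\tfrac12b^2+b\tilde U-\tfrac12b^2\tilde I+o_p(1),\qquad \tilde I=\frac1{3\tilde\sigma^2}\int\frac{f'^2}f .
$$

The relative density of $(u,y,z,b)$ is therefore at least

$$
\nu(\tilde X)\exp(b\tilde X-\tfrac12b^2+b\tilde U-\tfrac12b^2\tilde I)-o_p(1).
$$

Given $(u,y)$, Lyapunov's theorem shows that the law of $(\tilde X,\tilde U)$ converges, in probability, to that of independent centred normal variables with variances $1$ and $\tilde I$. Truncate the last display at a constant, integrate out $z$, and let the constant increase. This shows that the relative density of $(u,y,b)$ is at least $\int\nu(a)\varphi(a-b)\,da-o_p(1)$.

The leading term does not depend on $(u,y)$, and its integral over $b$ is one. As in Step 4, the law of $(u,y)$ is within $o(1)$ in total variation of that of a sample from $P_{b_0}^\circ$. Hence $\mathrm E_{b_0}^\circ\rho_n$ differs by $o(1)$ from an average of rejection probabilities under two-covariate null laws. ∎

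### A.3 The minimax statements

**Proof of Theorem 1.** Given $\varepsilon>0$, choose a continuous density $\nu$ with compact support in $(\lambda,\infty)$ and

$$
\nu/\varphi\le(1+\varepsilon)/\{1-\Phi(\lambda)\}.
$$

Take $\delta_0=0$. By Lemma 3, each law on the left of Proposition 1 has $D=a\sigma/\sqrt n\ge\lambda\sigma/\sqrt n$. The infimum in (3) is at most the average power over these laws, and hence at most

$$
\frac{1+\varepsilon}{1-\Phi(\lambda)}\int\varphi(b)\,\mathrm E_b^\circ\rho_n\,db+o(1).
$$

By Proposition 2 and the reverse Fatou lemma, the upper limit of the integral is at most $\alpha$. Letting $\varepsilon\to0$ proves (i). Only the laws described in (iii) were used, so (iii) follows too.

For (ii), the level follows from Lemma 2(ii). If $D\ge\lambda\sigma/\sqrt n$, then Lemma 2(i) and (4) give

$$
T=(\sqrt nD/\sigma)\{1+O_p(n^{-1/4})\}.
$$

So $T>\lambda-n^{-1/8}$ with probability tending to one. ∎

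**Proof of Proposition 3.** By Lemma 2, $T^*$ is bounded in probability uniformly over $\mathcal H_0$, and it tends to infinity on $\mathcal H_F$ when $nD\to\infty$. For the converse, take $P_\delta$ with $\sigma^2\delta=\max(D_n,n^{-2})$. Compare it with the null law that has the same covariates and risk $\pi(s)$. The Kullback–Leibler divergence for $n$ records is $O(n\delta)=o(1)$, and Pinsker's inequality completes the proof. ∎

### A.4 The grouped statistic

Fix a partition and a bounded coefficient vector $\beta$, and compute $\bar\pi_g$, $V_g$ and EF from them. Put $\varepsilon_i=y_i-\pi_i^\dagger$, $h_i=\pi_i^\dagger-\bar\pi_g$ for $i\in g$, and $H_g=\sum_{i\in g}h_i$. Lemma 2 of EKE, which follows from $y_i^2=y_i$, states that

$$
\mathrm{EF}-G=\sum_gV_g^{-1}\sum_{i\ne j\in g}(y_i-\bar\pi_g)(y_j-\bar\pi_g).
$$

Hence

$$
\mathrm{EF}-G=Q_0+Q_1+B_1-B_2, \tag{13}
$$

where

$$
Q_0=\sum_g\sum_{i\ne j\in g}\frac{\varepsilon_i\varepsilon_j}{V_g},\quad Q_1=2\sum_g\sum_{i\in g}\frac{(H_g-h_i)\varepsilon_i}{V_g},\quad B_1=\sum_g\frac{H_g^2}{V_g},\quad B_2=\sum_g\sum_{i\in g}\frac{h_i^2}{V_g}.
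$$

Since $V_g\asymp n_g$, the squared coefficients of $Q_1$ sum to $O(B_1+B_2)$. If the groups are ordered by $\pi(x_i^\top\beta)$, their ranges of risk sum to at most one. In that case

$$
B_1\lesssim\mathcal E,\qquad B_2\lesssim1+G\mathcal E/n,\qquad\text{where }\mathcal E=\sum_i\{\pi_i^\dagger-\pi(x_i^\top\beta)\}^2. \tag{14}
$$

**Lemma 5.** *Let the covariates be bounded, the true risks be bounded away from zero and one, and $G\to\infty$. Suppose that $\hat\beta-\beta^\circ=O_p(n^{-1/2})$ for a fixed $\beta^\circ$. Suppose also that, with probability tending to one, the groups equal a partition determined by the covariates. If $B_1+B_2=o_p(\sqrt G)$ for that partition and $\beta^\circ$, then $Z\to N(0,1)$.*

**Proof.** Condition on the covariates and fix that partition. The Hessian of EF in $\beta$ is $O(n)$. Changing one response changes its gradient by $O(1)$, so the gradient has variance $O(n)$ by the Efron–Stein inequality. By (13), the mean of the gradient is the gradient of $B_1-B_2$, which is $O(\sqrt{nB_1}+B_2)$. Hence $\mathrm{EF}(\hat\beta)-\mathrm{EF}(\beta^\circ)=o_p(\sqrt G)$.

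At $\beta^\circ$, the last three terms of (13) are $o_p(\sqrt G)$. The term $Q_0$ is a sum of $G$ independent centred variables with bounded fourth moments. Its variance is $2\sum_g(1-1/n_g)+O(\sqrt{GB_2})$, and the leading part is at least $G$. Lyapunov's theorem applies. ∎

**Proof of Theorem 2.** *Part (i).* By passing to subsequences, it suffices to treat two cases.

Suppose first that $D_n=o(G^{1/4}n^{-1/2})$. Choose $\delta_0$ of larger order than both $D_n$ and $n^{-1/2}$, with $n\delta_0^2=o(\sqrt G)$. Choose $\nu\le(1+\varepsilon)\varphi$. By case (b) of Proposition 1, the worst-case power is at most

$$
(1+\varepsilon)\int\varphi(b)\,P_b^\circ(Z>z_\alpha)\,db+o(1).
$$

Under $P_b^\circ$, the score at $\beta^\circ=(0,1)^\top$ is $O_p(\sqrt n)$, so $\hat\beta-\beta^\circ=O_p(n^{-1/2})$. The groups are therefore those formed on $u$, with probability tending to one. Since $\mathcal E=O(n\delta_0^2)$, (14) and Lemma 5 give $P_b^\circ(Z>z_\alpha)\to\alpha$. Now let $\varepsilon\to0$.

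Suppose next that $D_n=o(1/G)$. Let $P_0$ be the law with $s\sim f$, $t=\psi(s)$ and risk $F(t)=\pi(s)$. Let $P^1$ be a fixed law from Lemma 3, built on a translate of $f$ whose support lies a positive distance to the right of that of $f$. Denote its misfit by $D^1>0$.

For $\omega\le1/2$, the mixture $(1-\omega)P_0+\omega P^1$ belongs to $\mathcal H_F$, and it has $\eta=s$ and $D=\omega D^1$. Choose $\omega$ with $\omega D^1\ge D_n$ and $G\omega\to0$.

By (4), with probability tending to one, the fitted predictor increases with $s$ on the first component and ranks all records of the second component highest. By Markov's inequality, the latter records all fall in the top group. The partition is then the one formed on $s$.

At $\beta^*$ we have $H_g=0$ for $g<G$, while $H_G=\sum_{i\le n}(\pi_i^\dagger-\pi_i)$. This sum is centred with variance $O(n\omega)$, so $B_1=O_p(G\omega)$. Also $B_2=O(1)$, because $\pi_i^\dagger=\pi_i$ outside the top group. Lemma 5 gives limiting power $\alpha$.

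*Part (ii).* Condition on the covariates and on the variables that break ties. The ordering of the $x_i^\top\beta$ is determined by the signs of $\binom n2$ linear forms in at most $K$ variables. There are therefore $O(n^{2K})$ possible partitions. Pair each with each point of a grid of mesh $n^{-2}$ in $\{\|\beta\|\le K+1\}$.

For each pair, $Q_0$ is a sum of $G$ independent, centred, uniformly subexponential variables. Apply Bernstein's inequality to $Q_0$, Hoeffding's inequality to $Q_1$, and a union bound over the polynomially many pairs. For a fixed partition, all terms of (13) are $O(n)$-Lipschitz in $\beta$. Since $G\ge\log n$ and $B_2\lesssim G$, we obtain, at the fitted groups and coefficients,

$$
\mathrm{EF}-G=B_1-B_2+O_p\{\sqrt{(G+B_1)\log n}\}. \tag{15}
$$

Under $\mathcal H_0$, (14) gives $B_1+B_2=O_p(1)$, which proves the first claim.

Under the stated alternatives, $\mathcal E=O_p(nD)$, so $B_2=O_p(GD)$. By Lemma 2 and (4),

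$$
\sum_i\psi(\hat\eta_i)(\hat\pi_i-\pi_i^\dagger)=\Psi+O_p(\sqrt n)=nD\{1+o_p(1)\}.
$$

Let $\bar\psi_g$ be the group means of $\psi(\hat\eta_i)$. Since $\psi$ is monotone and bounded on the relevant range, $\sum_g\sum_{i\in g}\{\psi(\hat\eta_i)-\bar\psi_g\}^2\lesssim n/G$. By the Cauchy–Schwarz inequality, replacing $\psi(\hat\eta_i)$ by $\bar\psi_g$ changes the last display by $O_p(n\sqrt{D/G})=o_p(nD)$.

The resulting sum is $-\sum_g\bar\psi_gH_g\lesssim\sqrt{nB_1}$. Thus $B_1\gtrsim nD^2$ with probability tending to one. The assumptions make $nD^2$ of larger order than $\sqrt{G\log n}$. Because $G\le n^{2/3}$, it is also of larger order than $GD$. The second claim now follows from (15).

*Part (iii).* Use the mixture of part (i) with a fixed $\omega<1/G$. By the law of large numbers, the second component again falls in the top group, and the groups are those formed on $s$. Let $I_g$ be the population quantile intervals of $s$. Replacing the sample groups by the $I_g$ reassigns $o_p(n)$ records, which are selected by their covariates and have $\pi_i^\dagger=\pi_i$. The usual linear expansion of $\hat\beta$ then gives, for fixed vectors $c_g$,

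$$
o_g-e_g=\sum_i(1\{s_i\in I_g\}-c_g^\top x_i)(y_i-\pi_i)+o_p(\sqrt n).
$$

These summands are centred, since each component of the mixture satisfies (1). The standardized group residuals therefore converge to a centred normal vector, and $C\to0$ in probability. Such a vector lies in every ball around the origin with positive probability, which proves (iii). ∎

**Proof of Proposition 4.** Write $A=\mathrm E\{\zeta_G(s)(\pi^\dagger-\pi)\}$, where $\zeta_G$ equals $G\zeta\{\mathrm E(\pi\mid g)\}$ on group $g$. This step function depends only on $f$ and $G$, and it has jumps because $\zeta$ is strictly decreasing. Its residual $\zeta_\perp$ after weighted projection on $1$, $s$ and $\psi$ is therefore nonzero.

For every $c>0$, both functions $k=\psi_\perp\pm c\,\zeta_\perp$ satisfy (2). For small $\delta$, Lemma 3 gives laws with $\eta\sim f$, $D=\sigma^2\delta$ and

$$
A=-\delta\{\mathrm E(v\zeta_G\psi_\perp)\pm c\,\mathrm E(v\zeta_\perp^2)\}.
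$$

For $c$ large, the two values have opposite signs. For $A_\infty$, replace $\zeta_G$ by $\zeta\{\pi(s)\}=-2\sinh s$, whose residual is nonzero outside the stated exception. ∎
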